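# Analysis of Two-Register Gossip in Mean Square and without Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract**— This paper analyzes the two-register gossip algorithm of Cao, Spielman and Yeh, with parameter $\omega\in[1,2)$, on connected networks whose selection probabilities need not be symmetric. The algorithm always converges in expectation, and when the spectral gap $\lambda$ is small its best rate in expectation is of order $\sqrt\lambda$. We prove that it converges in mean square on every connected network if and only if $\omega\le 3/2$. When neighbors are selected uniformly and $\lambda\to0$, each fixed $\omega\in(1,3/2)$ multiplies the mean-square rate of ordinary gossip by $\omega/(2-\omega)+o(1)$. If in addition the degrees tend to infinity with bounded ratios, the optimal parameter tends to $3/2$ and the optimal acceleration ratio tends to $3$. The main tool is a minimax principle for the second-moment map.

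## I. INTRODUCTION

A gossip algorithm computes the average of the values held by the nodes of a network through exchanges between pairs of neighbors. In the randomized algorithm of [1], the two chosen nodes replace their values by their mean, which is slow when the network has a small spectral gap. In [2], each node is given a shift register holding earlier values, and simulations on random geometric graphs show a clear gain. The version with two registers has a single parameter $\omega$. It needs no clock or counter, and only the two communicating nodes change their state.

The closest earlier work is that of Liu, Anderson, Cao and Morse. In [3], they find the value of $\omega$ that gives the fastest convergence in expectation when the selection probabilities are symmetric. They treat the second moment for $\omega$ near 1 and leave asymmetric gossip open. The journal version [4] gives a sufficient condition on $\omega$ for mean-square convergence, again under symmetry. Uniform selection on a connected irregular graph is asymmetric, so these results do not cover the random geometric graphs of [2]. Later work has turned to other update rules. In [5], idle nodes also take momentum steps. In [6] and [7], Nesterov-type rules are proved to accelerate by using synchronized clocks or a common time variable. On cycles and grids, the rule of [7] gains a factor in mean square that grows with the network.

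Our contribution is an analysis of the rule of [2] that removes the symmetry assumption and passes from the expected state to the mean-square error. We show that $[1,3/2]$ is exactly the set of parameters in $[1,2)$ that give mean-square convergence on all connected networks. We then find the asymptotically optimal parameter and rate in mean square for uniform selection on graphs with small gap and large, comparable degrees. The answer differs from the one in expectation. Indeed, under uniform selection the optimal parameter of [3] makes the mean-square error diverge on every regular graph with a sufficiently small gap. Section II describes the model. Section III treats convergence in expectation, convergence and divergence of the second moment, and the optimal parameter, and ends with a comparison with the experiments of [2].

## II. GOSSIP ALGORITHM

There are $n\ge3$ nodes, and $P=[p_{ij}]$ is a stochastic matrix with zero diagonal. At each time, independently of the past, a uniformly chosen node $i$ selects node $j$ with probability $p_{ij}$. The pair $\{i,j\}$ is therefore active with probability $w_{ij}/n$, where $w_{ij}=p_{ij}+p_{ji}$. Pairs with $w_{ij}>0$ are the edges of a graph $\mathbb G$, which is **assumed connected throughout**. We speak of *uniform selection* when $p_{ij}=1/\deg(i)$ for all neighbors $j$ of $i$.

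A prime denotes transposition, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\sum_{\{i,j\}}$ runs over unordered pairs of distinct nodes. Put $d_i=\sum_jw_{ij}$. Then
$$1\le d_i\le n,\qquad \sum_{\{i,j\}}w_{ij}=n,\qquad \sum_id_i=2n .$$
Let $D=\operatorname{diag}(d_i)$ and $L=D-P-P'$. The *gap* $\lambda>0$ is the second smallest eigenvalue of $L$.

The original algorithm [1] applies $A_{ij}=I-\frac12(e_i-e_j)(e_i-e_j)'$. Write $1-r_0/n$ for the spectral radius of $X\mapsto E[A_{ij}XA_{ij}]$ on symmetric matrices with $X\mathbf 1=0$. Thus $r_0$ is its mean-square rate.

In the two-register algorithm [2], node $k$ stores $x_k$ and $y_k$, with $y(0)=x(0)$. When $\{i,j\}$ is active,
$$x_k(t+1)=\omega\,\frac{x_i(t)+x_j(t)}2+(1-\omega)y_k(t),\qquad y_k(t+1)=x_k(t),\qquad k\in\{i,j\},\tag{1}$$
and no other register changes. Here $1\le\omega<2$, and we write
$$\beta=\omega-1,\qquad \varepsilon=2-\omega=1-\beta .$$

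Let $B_{ij}$ be the $2n\times2n$ matrix of (1), and let $\bar B=E[B_{ij}]$. Each $B_{ij}$ fixes $(\mathbf 1,\mathbf 1)$ and, as observed in [2], preserves $\mathbf 1'(x-\beta y)$. If $x_{\rm ave}$ is the initial average, the error $\xi(t)=(x(t),y(t))-x_{\rm ave}(\mathbf 1,\mathbf 1)$ therefore evolves by the same matrices within
$$\mathcal S=\{(x,y):\mathbf 1'(x-\beta y)=0\}.$$
This subspace is complementary to $(\mathbf 1,\mathbf 1)$.

Let $\bar\rho(\omega)$ be the spectral radius of $\bar B$ on $\mathcal S$. Let $\rho(\omega)$ be the spectral radius of
$$\mathcal M(\Sigma)=E[B_{ij}\Sigma B_{ij}']$$
on symmetric matrices with range in $\mathcal S$. The *rate in expectation* and the *mean-square rate* are
$$\bar r(\omega)=n(1-\bar\rho(\omega)),\qquad r(\omega)=n(1-\rho(\omega)).$$
We call $r(\omega)/r_0$ the *acceleration ratio*. Theorem 2 of [3] states that for symmetric $P$, the rate $\bar r$ is maximized at
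$$\omega_E=\frac2{1+\sqrt{1-(1-\lambda/4)^2}}.\tag{2}$$
The resulting rate is asymptotic to $\sqrt{2\lambda}$ as $\lambda\to0$. The original algorithm has rate $\lambda/2$ in expectation.

## III. ANALYSIS

### A. Convergence in Expectation

By (1), a nonzero vector $(x,y)$ is an eigenvector of $\bar B$ with eigenvalue $1+s/n$ exactly when
$$x=(I+sD^{-1})y,\qquad \tfrac\omega2Lx+s(x-\beta y)=0.\tag{3}$$
Without symmetry, $L$ and $D$ need not commute, so we locate the eigenvalues by quadratic forms.

*Lemma 1:* Every nonreal eigenvalue of $\bar B$ has modulus at most $\sqrt{1-\varepsilon/n}$. Every real eigenvalue of $\bar B$ on $\mathcal S$ lies in $[0,1)$.

*Proof:* Multiply the second equation of (3) by the conjugate transpose of $x$. For nonreal $s$, the imaginary part gives
$$\sum_i|y_i|^2\Big(\varepsilon+\frac{2\operatorname{Re}s}{d_i}+\frac{|s|^2}{d_i^2}\Big)=0 .$$
Since $y\ne0$ and $1\le d_i\le n$, it follows that $2\operatorname{Re}s+|s|^2/n\le-\varepsilon$. This is the first claim.

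For real $s$, put $t_i=-s/d_i$. The same product is
$$\tfrac\omega2x'Lx-\sum_id_iy_i^2\,t_i(t_i-1)(t_i-\varepsilon)=0 .$$
If $s>0$, the left side is positive. If $s<-n$, then all $t_i>1$, and $L\preceq2D$ bounds the left side above by
$$-\sum_id_iy_i^2(t_i-1)\big((t_i-1)^2+\beta\big)<0.$$
If $s=0$, then $(x,y)$ is a multiple of $(\mathbf 1,\mathbf 1)$ and is not in $\mathcal S$. ∎

*Lemma 2:*

(i) If $0<a<\min\{\varepsilon,\omega\lambda/(2\varepsilon)\}$, then $1-a/n$ is not an eigenvalue of $\bar B$.

(ii) If $0<a<\varepsilon$ and $a(\varepsilon-a)\ge\omega\lambda/2$, then $\bar r\le a$.

(iii) If $\varepsilon\le1/7$, then $\bar r\le6\varepsilon$.

*Proof:* For $0<a<1$, (3) shows that $1-a/n$ is an eigenvalue exactly when
$$T(a)=\tfrac\omega2L-\operatorname{diag}(m_i),\qquad m_i=a\varepsilon-\frac{\beta a^2}{d_i-a},$$
is singular. The eigenvector then lies in $\mathcal S$, because the eigenvalue is not 1.

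For $a<\varepsilon$ we have $0<a(\varepsilon-a)\le m_i\le a\varepsilon$. Hence the smallest eigenvalue of $T(a)$ is negative, and the second smallest lies between $\omega\lambda/2-a\varepsilon$ and $\omega\lambda/2-a(\varepsilon-a)$. This proves (i), and continuity in $a$ gives (ii).

For (iii), let $\|x\|=1$ and $\mu=x'Lx=\sum_{i,k}p_{ik}(x_i-x_k)^2$. Then
$$\sum_kd_kx_k^2=1+\sum_{i,k}p_{ik}x_k^2\le3+2\mu.$$
By Cauchy–Schwarz, $\sum_kx_k^2/d_k\ge1/(3+2\mu)$, so
$$x'T(6\varepsilon)x\ge\frac\mu2-6\varepsilon^2+\frac{36\beta\varepsilon^2}{3+2\mu}.$$
The first term exceeds $6\varepsilon^2$ when $\mu\ge1/2$, and the last term does when $\mu<1/2$. Thus $T(6\varepsilon)$ is positive definite, and the smallest eigenvalue of $T(a)$ vanishes for some $a\in(0,6\varepsilon)$. ∎

**Theorem 1:** For every $P$ and every $\omega\in[1,2)$, algorithm (1) converges in expectation to $x_{\rm ave}$, with
$$\bar r(\omega)\ge\min\Big\{\frac\varepsilon2,\frac{\omega\lambda}{2\varepsilon}\Big\}.$$
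If $\lambda\le1/200$, then $\frac23\sqrt\lambda\le\sup_\omega\bar r(\omega)\le12\sqrt\lambda$.

*Proof:* The first bound follows from Lemmas 1 and 2(i). Its two terms are equal when $\varepsilon=(\sqrt{\lambda^2+8\lambda}-\lambda)/2$, and their common value is then at least $\frac23\sqrt\lambda$. For the upper bound, apply Lemma 2(ii) with $a=2\lambda/\varepsilon$ if $\varepsilon\ge2\sqrt\lambda$, and Lemma 2(iii) otherwise. ∎

Jensen's inequality gives $\rho\ge\bar\rho^{\,2}$, so $r\le2\bar r$. Applying Lemma 2(ii) with the smaller root of $a(\varepsilon-a)=\omega\lambda/2$, we obtain, for small $\lambda$,
$$r(\omega)\le\frac{\omega\lambda}{2-\omega}\,(1+O(\lambda)),\quad\text{uniformly in $P$ and in }\omega\in[1,9/5].\tag{4}$$

### B. Convergence of Second Moment

We use the Perron–Frobenius theorem for cones [8, Ch. 1]: if a linear map of a finite-dimensional space preserves a closed, pointed convex cone with nonempty interior, then its spectral radius is an eigenvalue with an eigenvector in the cone. It applies to $\mathcal M$ and to its adjoint, with the positive semidefinite cones on $\mathcal S$.

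*Lemma 3:* For every $x(0)$,
$$\limsup_{t\to\infty}\big(E\|\xi(t)\|^2\big)^{1/t}\le\rho(\omega),$$
and equality holds for some $x(0)$. Moreover, $\rho$ is continuous on $[1,2)$ and $\rho(1)<1$.

*Proof:* The inequality follows from $E[\xi(t)\xi(t)']=\mathcal M^t(\xi(0)\xi(0)')$.

For equality, take a nonzero positive semidefinite form $h$ on $\mathcal S$ with $E\,h(B_{ij}\xi)=\rho\,h(\xi)$. It suffices to find $f\perp\mathbf 1$ with $h(f,f)>0$. The null space of $h$ is invariant under $B_{ij}$ for every edge. Suppose it contains all such $(f,f)$. Since
$$B_{ij}(f,f)-(f,f)=-\tfrac\omega2(f_i-f_j)(e_i-e_j,0),$$
connectivity shows that it contains every $(f,g)$ with $f,g\perp\mathbf 1$. These vectors form a hyperplane of $\mathcal S$. For an edge $\{i,j\}$ and $k\ne i,j$, the vector $B_{ij}(e_i-e_k,0)$ lies outside that hyperplane. Hence $h=0$, a contradiction.

Continuity follows by identifying $\mathcal S$ with the quotient of $\mathbb R^{2n}$ by $(\mathbf 1,\mathbf 1)$, which does not depend on $\omega$. When $\omega=1$ and $\mathbf 1'x(0)=0$, we have
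$$E\|x(t+1)\|^2\le\big(1-\tfrac\lambda{2n}\big)E\|x(t)\|^2,\qquad E\|y(t+1)\|^2\le\big(1-\tfrac1n\big)E\|y(t)\|^2+E\|x(t)\|^2.$$
Thus $\rho(1)<1$. ∎

Let $J=\operatorname{diag}(I,-\beta I)$. On the registers of nodes $i$ and $j$,
$$JB_{ij}=\begin{bmatrix}\omega\Pi&-\beta I\\-\beta I&0\end{bmatrix},\qquad \Pi=\frac12\begin{bmatrix}1&1\\1&1\end{bmatrix},$$
and elsewhere $JB_{ij}$ agrees with $J$. Hence $JB_{ij}$ is symmetric, and $\mathcal M$ is self-adjoint for the indefinite product $\operatorname{tr}(J\Sigma J\tilde\Sigma)$. On all symmetric $2n\times2n$ matrices, define the quadratic form
$$F_s(\Sigma)=\operatorname{tr}\big(J\Sigma J\,[(n+s)\Sigma-n\mathcal M(\Sigma)]\big).$$
For $\beta>0$, the kernel of the associated bilinear form is the eigenspace of $\mathcal M$ for $1+s/n$. We use the coordinates
$$\Sigma=\begin{bmatrix}X&C\\C'&Y\end{bmatrix},\qquad C=X-U,\qquad Y=X+Z,$$
where $X$ and $Z$ are symmetric. Then
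$$F_s(X,U,Z)=F_0(X,U,Z)+s\big(\|X\|^2-2\beta\|X-U\|^2+\beta^2\|X+Z\|^2\big).\tag{5}$$

For any $n\times n$ matrix $M$ and any symmetric $X$, put
$$R(M)=\sum_{\{i,j\}}w_{ij}\sum_{k\ne i,j}(M_{ik}-M_{jk})^2,$$
$$H(X)=\tfrac14\sum_{\{i,j\}}w_{ij}(X_{ii}-X_{jj})^2,\qquad K(X)=\tfrac14\sum_{\{i,j\}}w_{ij}(X_{ii}+X_{jj}-2X_{ij})^2 .$$
An omitted argument is always $X$. Note that $R$ involves no diagonal entry, and that
$$\sum_{i,j}w_{ij}(X_{ii}-X_{ij})^2=2H+2K,\qquad \mathcal D(X):=\operatorname{tr}(XLX)=R+2H+2K.\tag{6}$$

*Lemma 4:* For $0\le\beta<1$,
$$\begin{aligned}F_0={}&\omega\big[\varepsilon R+2\varepsilon H+(1-3\beta)K\big]+2\beta\omega\operatorname{tr}(XLU)-\beta\omega R(U)\\&+\sum_id_i\big(\beta^2Z_{ii}^2-2\beta\omega U_{ii}^2\big)+2\beta\sum_{\{i,k\}}Q_{ik},\end{aligned}\tag{7}$$
where, with $w=w_{ik}$, $u=U_{ik}$, $v=U_{ki}$ and $z=Z_{ik}$,
$$Q_{ik}=\beta\big[(d_i-w)(u+z)^2+(d_k-w)(v+z)^2+wz^2\big]-d_ku^2-d_iv^2-2\beta wuv .$$

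*Proof:* We have
$$F_0=\sum_{\{i,j\}}w_{ij}\big[\operatorname{tr}\big((J\Sigma)^2\big)-\operatorname{tr}\big((JB_{ij}\Sigma)^2\big)\big].$$
Fix $\{i,j\}$ and split the registers into those of $i,j$ and the rest. The block of $\Sigma$ indexed only by the rest cancels.

The quadratic form of $J-JB_{ij}$ is
$$\tfrac\omega2(x_i-x_j)^2-\beta\sum_{l\in\{i,j\}}(x_l-y_l)^2.$$
For each $k\ne i,j$, the mixed blocks contribute this form evaluated on the two columns of $\Sigma$ belonging to $k$, with weights $2$ and $-2\beta$. That contribution is
$$\omega(X_{ik}-X_{jk})^2-\beta\omega(C_{ik}-C_{jk})^2+2\beta\sum_{l\in\{i,j\}}\big[\beta(U_{lk}+Z_{lk})^2-U_{kl}^2\big].$$

For the remaining block, let $X,C,Y,U,Z$ temporarily denote the $2\times2$ submatrices on $\{i,j\}$. Its contribution is
$$\|X\|^2-\omega^2\|\Pi X\Pi\|^2+4\beta\omega\operatorname{tr}(X\Pi C)-2\beta\|C\|^2-2\beta^2\operatorname{tr}(C^2)+\beta^2\|Y\|^2-2\beta^2\operatorname{tr}(XY).$$
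Substituting $C=X-U$ and $Y=X+Z$, and working in the basis $(1,\pm1)/\sqrt2$, turns this into
$$\begin{aligned}&\tfrac{\omega\varepsilon}2(X_{ii}-X_{jj})^2+\tfrac{\omega(1-3\beta)}4(X_{ii}+X_{jj}-2X_{ij})^2\\&+2\beta\omega\sum_{k\in\{i,j\}}(X_{ik}-X_{jk})(U_{ik}-U_{jk})+\beta^2\|Z\|^2-2\beta\|U\|^2-2\beta^2\operatorname{tr}(U^2).\end{aligned}$$
Multiply both contributions by $w_{ij}$ and sum. The terms mixing $X$ and $U$ add up to $2\beta\omega\operatorname{tr}(XLU)$. The edges that contain $i$ but not $k$ have total weight $d_i-w_{ik}$, which gives $Q_{ik}$. ∎

The next lemma eliminates $U$ and $Z$. This is a Schur complement argument, in the spirit of minimax principles for indefinite operators such as [9].

*Lemma 5:* Let $0<\beta<1$, $s>-\varepsilon$ and $c_s=2\beta\min\{\varepsilon,\varepsilon+s\}$. Then
$$\Phi_s(X)=\max_U\min_ZF_s(X,U,Z)$$
is a quadratic form that depends continuously on $s$. If it is singular, $1+s/n$ is an eigenvalue of $\mathcal M$. If $(X,U,Z)\neq0$ is an eigenmatrix of $\mathcal M$ for $1+s/n$, then $X\ne0$, the matrix $Z$ is the unique minimizer of $F_s(X,U,\cdot)$, and
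$$\min_{\tilde Z}F_s(X,\tilde U,\tilde Z)\le-c_s\|\tilde U-U\|^2\qquad\text{for every }\tilde U.\tag{8}$$

*Proof:* In $F_s(0,U,Z)$, apart from $-\beta\omega R(U)$, the pair $\{i,k\}$ contributes $2\beta[Q_{ik}+s(\beta z^2-u^2-v^2)]$. Put $\alpha_i=d_i+s$ and $N=d_i+d_k-w+s$, both positive. The bracket has $z^2$-coefficient $\beta N$, and completing the square shows that its minimum over $z$ is
$$-\varepsilon(\alpha_ku^2+\alpha_iv^2)-\frac\beta N(\alpha_ku+\alpha_iv)^2+2\beta suv.\tag{9}$$

If $s<0$, then (9) is at most
$$-\big(\varepsilon(1+s)+\beta s\big)(u^2+v^2)=-(\varepsilon+s)(u^2+v^2).$$
If $s\ge0$, then
$$\alpha_i\alpha_k-sN=(d_i-w)(d_k-w)+wN\in[0,\alpha_i\alpha_k].$$
The last two terms of (9) therefore have a nonpositive sum, and (9) is at most $-\varepsilon(u^2+v^2)$.

The diagonal entries contribute $\beta^2(d_i+s)Z_{ii}^2-2\beta(\omega d_i+s)U_{ii}^2$. Hence $F_s(0,0,\cdot)$ is positive definite, and
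$$\min_ZF_s(0,U,Z)\le-c_s\|U\|^2.$$
For each $X$, the function $F_s(X,\cdot,\cdot)$ thus has a unique critical point, with value $\Phi_s(X)$. In other words, $\Phi_s$ is the Schur complement of a nonsingular block of $F_s$. This gives all claims except (8). For (8), subtracting the kernel element $(X,U,Z)$ gives $F_s(X,\tilde U,\tilde Z)=F_s(0,\tilde U-U,\tilde Z-Z)$. ∎

To use (8), we choose $\tilde U$ diagonal. Let
$$g_i=\frac{(LX)_{ii}}{2d_i}=\frac1{2d_i}\sum_jw_{ij}(X_{ii}-X_{ij}),\qquad G=\operatorname{diag}(g_i).$$
By (7),
$$F_0(X,G,Z)=\Psi(X)+\beta^2\sum_id_iZ_{ii}^2+\beta^2\sum_{i\ne k}(d_i+d_k-w_{ik})Z_{ik}^2\ge\Psi(X)+\beta^2\|Z\|^2,\tag{10}$$
where
$$\Psi(X)=\omega\Big[\varepsilon R+2\varepsilon H+(1-3\beta)K+2\beta\sum_id_ig_i^2\Big].$$
The following estimate compares the star at a node with the complete graph on its neighbors. A comparison of this kind is central to [10], although the inequality needed here is elementary.

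*Lemma 6:* For every symmetric $X$ and $0\le\beta<1$,
$$\sum_id_ig_i^2\le\tfrac12(H+K),\qquad \Psi(X)\ge\omega\big[(1-2\beta)(R+2H+K)+3\beta H\big].$$

*Proof:* The formula for a weighted variance, together with (6), gives
$$4\sum_id_ig_i^2=2H+2K-V,\qquad V=\sum_i\sum_{\{j,k\}}\frac{w_{ij}w_{ik}}{d_i}(X_{ij}-X_{ik})^2\ge0 .$$
This proves the first claim.

Let $j,k$ be distinct neighbors of $i$. Since $X$ is symmetric,
$$X_{ij}-X_{ik}=(X_{ij}-X_{kj})+(X_{jk}-X_{ik}).$$
By Cauchy–Schwarz and $w_{ij}+w_{ik}\le d_i$,
$$\frac{w_{ij}w_{ik}}{d_i}(X_{ij}-X_{ik})^2\le w_{ik}(X_{ij}-X_{kj})^2+w_{ij}(X_{ik}-X_{jk})^2 .$$
On summing, each term of $R$ occurs at most twice, once for each end of its edge. Hence $V\le2R$, and
$$\Psi/\omega=\varepsilon R-\tfrac\beta2V+(2-\beta)H+(1-2\beta)K\ge(1-2\beta)(R+2H+K)+3\beta H.\qquad∎$$

**Theorem 2:** For every $P$ and every $\omega\in[1,3/2]$, we have $\rho(\omega)<1$. Consequently, all registers in (1) converge to $x_{\rm ave}$ exponentially fast, in mean square and almost surely.

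*Proof:* Suppose not. By Lemma 3, $\rho=1$ for some $\beta\in(0,1/2]$. There is then a nonzero $\Sigma\succeq0$ with range in $\mathcal S$ and $\mathcal M(\Sigma)=\Sigma$. By Lemma 6, (10) and (8),
$$0\le3\beta\omega H\le\Psi(X)\le-c_0\|G-U\|^2 .$$
Thus $H=0$ and $U=G$. Lemma 5 and (10) then give $Z=0$.

The range condition states that $(X-\beta C)\mathbf 1=0$ and $(C'-\beta Y)\mathbf 1=0$. These equations now read
$$\varepsilon X\mathbf 1+\beta g=0,\qquad \varepsilon X\mathbf 1-g=0.$$
Hence $g=0$ and $X\mathbf 1=0$. It follows that $\operatorname{tr}(LX)=2\sum_id_ig_i=0$. On the other hand, $X\succeq0$ and $X\mathbf 1=0$ imply $\operatorname{tr}(LX)\ge\lambda\operatorname{tr}X$. Therefore $X=0$, contrary to Lemma 5.

Finally, if $\rho<q<1$, Lemma 3 gives $E\sum_tq^{-t}\|\xi(t)\|^2<\infty$. This proves both modes of convergence. ∎

### C. Divergence of Second Moment

The same minimax principle gives upper limits on $\omega$.

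*Lemma 7:* If $0<\beta<1$ and $\Phi_0(I)<0$, then $\rho>1$.

*Proof:* Taking $U=X$ in (5) shows that $\Phi_s$ is positive definite for large $s$. By continuity, $\Phi_s$ is singular for some $s>0$, so $\mathcal M$ has an eigenvalue greater than 1. Every state is the sum of a fixed vector and a vector in $\mathcal S$. If $\rho\le1$, no second moment could therefore grow exponentially. Hence $\rho>1$. ∎

**Theorem 3:** Let $3/2<\omega<2$. In each of the following cases $\rho(\omega)>1$, so the mean-square error grows exponentially for some $x(0)$.

(a) $P$ is symmetric, all $p_{ij}\le p\le1$, and $(2\beta-1)(2-\varepsilon p)>\beta\omega p(2-p)$.

(b) $P$ is arbitrary and $\omega>\frac32+5\delta\Delta^2$, where $\delta=\max w_{ij}$ and $\Delta=\max d_i$.

*Proof:* For $X=I$ we have $R=H=0$ and $K=n$. In (7), maximizing over the diagonal of $U$ gives $U_{ii}=1/2$ and adds $\beta\omega n$. Put $S_{ik}=d_kU_{ik}+d_iU_{ki}$ and $\ell(U)=\sum_{i\ne k}w_{ik}U_{ik}$. By (9),
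$$\begin{aligned}\Phi_0(I)={}&\omega(1-2\beta)n\\&+2\beta\max_U\Big\{-\omega\ell(U)-\frac\omega2R(U)-\sum_{\{i,k\}}\Big[\varepsilon(d_kU_{ik}^2+d_iU_{ki}^2)+\frac{\beta S_{ik}^2}{d_i+d_k-w_{ik}}\Big]\Big\}.\end{aligned}\tag{11}$$

(a) Here $d_i=2$ and $w_{ik}=2p_{ik}$. Discard the term in $R(U)$. With $\tau=U_{ik}+U_{ki}$, the pair $\{i,k\}$ contributes to the braces at most
$$-2\omega p_{ik}\tau-\frac{2-\varepsilon p_{ik}}{2-p_{ik}}\,\tau^2\le\omega^2p_{ik}^2\,\frac{2-p_{ik}}{2-\varepsilon p_{ik}}.$$
The function $p(2-p)/(2-\varepsilon p)$ increases on $[0,1]$, so
$$\Phi_0(I)\le\omega n\Big[1-2\beta+\frac{\beta\omega p(2-p)}{2-\varepsilon p}\Big]<0 .$$

(b) The hypothesis forces $\delta<1/4$. Fix $i$ and put $\pi_j=w_{ij}/d_i\le1/4$. For $j\ne k$, let
$$\sigma^i_{jk}=\pi_j\pi_k\,\frac{(1-2\pi_j)^{-1}+(1-2\pi_k)^{-1}}{1+\sum_l\pi_l/(1-2\pi_l)} .$$
These are Durbin's probabilities for sampling two distinct units [11]. Directly from the formula,
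$$\sigma^i_{jk}=\sigma^i_{kj},\qquad \sum_{j:\,j\ne k}\sigma^i_{jk}=\pi_k,\qquad 0\le\sigma^i_{jk}\le2\pi_j\pi_k.$$
Since
$$\ell(U)=\sum_{\{i,k\}}w_{ik}\big(d_i^{-1}+d_k^{-1}\big)S_{ik}-\sum_{i\ne k}\frac{w_{ik}}{d_i}\,d_kU_{ik},$$
the first two properties give
$$\ell(U)=\sum_{\{j,k\}}b_{jk}S_{jk}-\sum_i\sum_{j\ne k}\sigma^i_{jk}d_k(U_{ik}-U_{jk}),$$
where $b_{jk}=w_{jk}(d_j^{-1}+d_k^{-1})-\sum_i\sigma^i_{jk}$.

We have $|b_{jk}|\le2\delta\Delta$ and $\sum_{\{j,k\}}|b_{jk}|\le3n/2$, so $\sum b_{jk}^2\le3\delta\Delta n$. Summing over $i$ and over ordered pairs of distinct neighbors $j,k$ of $i$, we also have
$$\sum\frac{(\sigma^i_{jk}d_k)^2}{w_{ij}}\le2\delta\Delta^2n,\qquad \sum w_{ij}(U_{ik}-U_{jk})^2\le2R(U).$$
With $S=\sum_{\{j,k\}}S_{jk}^2$, Cauchy–Schwarz now yields
$$|\ell(U)|\le\sqrt{3\delta\Delta nS}+\sqrt{4\delta\Delta^2nR(U)} .$$
The braces in (11) are at most $\omega|\ell(U)|-\frac\omega2R(U)-\frac\beta{2\Delta}S$. Maximizing over $S\ge0$ and $R(U)\ge0$ bounds this by $\delta\Delta^2n\,(3\omega^2/(2\beta)+2\omega)$. Therefore
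$$\Phi_0(I)\le\omega n\,(1-2\beta+10\delta\Delta^2)<0.$$
Lemma 7 completes both cases. ∎

For any $\omega\in(3/2,2)$, case (a) applies to uniform selection on a sufficiently large complete graph. Together with Theorem 2, this gives the following result.

**Corollary:** For $\omega\in[1,2)$, algorithm (1) converges in mean square on every connected network and from every $x(0)$ if and only if $\omega\le3/2$.

### D. Optimal Parameter in Mean Square

Let $\Theta$ be the spectral projection of $L$ onto its eigenvalues in $(0,\Lambda]$, and let $\kappa(\Lambda)=\max_i\Theta_{ii}\le1$. This number is small when the slow modes are spread over many nodes. Write $X^\circ=(I-\mathbf{11}'/n)X(I-\mathbf{11}'/n)$.

*Lemma 8:* If $0\le\beta<1/2$ and $\Lambda\ge4\lambda/(1-2\beta)$, then for every symmetric $X$,
$$\Psi(X)\ge\omega\varepsilon\lambda\|X^\circ\|^2-6\sqrt{\kappa(\Lambda)}\,\mathcal D(X).$$

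*Proof:* Write $\Psi=\omega\varepsilon\mathcal D-\Gamma$, where $\Gamma=\omega^2K-2\beta\omega\sum_id_ig_i^2$, and put $W=H+K\le\mathcal D/2$. By Lemma 6, $|\Gamma|\le\frac94W$. The associated bilinear form therefore satisfies
$$|\Gamma(X_1,X_2)|\le\tfrac94\sqrt{W(X_1)W(X_2)}.$$

Take $X_1=\Theta X\Theta$, $X_2=X-X_1$ and $\kappa=\kappa(\Lambda)$. In an orthonormal eigenbasis of $L$, we have $\mathcal D(X)=\sum_{a,b}\frac12(\lambda_a+\lambda_b)X_{ab}^2$. Hence $X_1$ and $X_2$ are $\mathcal D$-orthogonal, and
$$\mathcal D(X_1)\ge\lambda\|X_1\|^2,\qquad \mathcal D(X_2)\ge\tfrac\Lambda2\big(\|X^\circ\|^2-\|X_1\|^2\big).$$
Since $X_1e_i=X_1\Theta e_i$,
$$\big((e_i-e_j)'X_1e_i\big)^2\le\kappa\|X_1(e_i-e_j)\|^2.$$
By (6), $W(X_1)\le\kappa\mathcal D(X_1)$. Using Lemma 6 for $X_2$, we obtain
$$\begin{aligned}\Psi(X)&=\omega\varepsilon\mathcal D(X_1)+\Psi(X_2)-\Gamma(X_1)-2\Gamma(X_1,X_2)\\&\ge\omega\varepsilon\mathcal D(X_1)+\tfrac\omega2(1-2\beta)\mathcal D(X_2)-6\sqrt\kappa\,\mathcal D(X).\end{aligned}$$
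The claim follows from the choice of $\Lambda$. ∎

*Lemma 9:* Under uniform selection, $\kappa(\Lambda)\le4\Lambda^{1/4}$.

*Proof:* We use the level-set argument familiar from Cheeger's inequality. Suppose $\kappa=\Theta_{ii}>0$ and put $f=\Theta e_i$. Then $f_i=\|f\|^2=\kappa$, $\mathbf 1'f=0$ and $f'Lf\le\Lambda\kappa$.

For $\kappa/2\le t<\kappa$, the set $\{f>t\}$ is nonempty and proper, and it has $m\le4/\kappa$ elements. One of them has a neighbor outside the set. That node has at most $m-1$ neighbors inside, so it selects an outside node with probability at least $1/m\ge\kappa/4$. Integrating over $t$ and applying Cauchy–Schwarz,
$$\frac{\kappa^2}8\le\sum_{j:\,f_j>\kappa/2}\ \sum_kp_{jk}|f_j-f_k|\le\sqrt{\frac4\kappa\,f'Lf}\le2\sqrt\Lambda.\qquad∎$$

**Theorem 4:** Fix $\omega\in(1,3/2)$. For every $P$ with sufficiently small gap $\lambda$,
$$\frac{r(\omega)}{r_0}\ge\frac{\omega(3-2\omega)}{(2-\omega)^2}\big(1-O(\sqrt\lambda)\big).\tag{12}$$
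Moreover, with $\kappa=\kappa\big(4\lambda/(3-2\omega)\big)$,
$$r(\omega)=\frac{\omega\lambda}{2-\omega}\big(1+O(\sqrt\lambda+\sqrt\kappa)\big),\qquad r_0=\lambda\big(1+O(\sqrt\kappa)\big).\tag{13}$$
The required smallness of $\lambda$ and all implied constants depend only on $\omega$.

*Proof:* Consider first the original algorithm. The map $X\mapsto E[A_{ij}XA_{ij}]$ is self-adjoint and positive semidefinite for the Frobenius product, and it commutes with $X\mapsto X^\circ$. Lemma 4 with $\beta=0$ therefore gives
$$R+2H+K\ge r_0\|X^\circ\|^2,\tag{14}$$
with equality for some $X=X^\circ\ne0$. Taking $X=ff'$, where $Lf=\lambda f$, shows that $r_0\le\lambda$. The matrix attaining equality satisfies $\mathcal D\le2r_0\|X\|^2$. Lemma 8 with $\beta=0$ now proves the estimate for $r_0$.

Next let $r=r(\omega)$. By Theorem 2 and (4), $0<r=O(\lambda)$, so we may assume $r\le\varepsilon/2$. Take an eigenmatrix $(X,U,Z)$ for $\rho$ with range in $\mathcal S$, normalized by $\|X\|=1$. Lemma 6 gives $\|G\|\le\frac12\sqrt{\mathcal D}$. By (5) and (10), for every $\tilde Z$,
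$$\begin{aligned}F_{-r}(X,G,\tilde Z)&\ge\Psi-r\varepsilon^2-4\beta r\|G\|+\beta^2\big[(1-r)\|\tilde Z\|^2-2r\|\tilde Z\|\big]\\&\ge\Psi-r\varepsilon^2-2\beta r\sqrt{\mathcal D}-2\beta^2r^2.\end{aligned}$$
Thus (8) yields
$$\Psi+\beta\varepsilon\|U-G\|^2\le r\varepsilon^2+2\beta r\sqrt{\mathcal D}+2\beta^2r^2 .$$
Since $\Psi\ge\frac\omega2(1-2\beta)\mathcal D$, it follows in turn that
$$\mathcal D=O(\lambda),\qquad \|U\|^2=O(\lambda),\qquad \Psi\le r\varepsilon^2\big(1+O(\sqrt\lambda)\big).\tag{15}$$

The range condition gives $\varepsilon X\mathbf 1=-\beta U\mathbf 1$. Hence
$$1-\|X^\circ\|^2\le\tfrac2n\|X\mathbf 1\|^2=O(\lambda).$$
Combining (15) with Lemma 6 and (14) proves (12). Combining (15) with Lemma 8 proves the lower bound on $r$ in (13). The upper bound is (4). ∎

For example, (12) shows that $\omega=6/5$ gives an acceleration ratio of at least $9/8-O(\sqrt\lambda)$ for every $P$ with small gap. Under uniform selection we can say more.

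**Theorem 5:** Consider uniform selection on a sequence of connected graphs with $\lambda\to0$.

(a) We have $r_0/\lambda\to1$, and $r(\omega)/r_0\to\omega/(2-\omega)$ for each fixed $\omega\in(1,3/2)$.

(b) Suppose the minimum degree tends to infinity and the ratio of maximum to minimum degree stays bounded. Then $r$ eventually attains its maximum on $[1,2)$, and any maximizers $\omega^*$ satisfy
$$\omega^*\to\frac32,\qquad \frac{r(\omega^*)}{r_0}\to3 .$$

(c) Suppose instead that the graphs are regular, of any degrees. Then eventually
$$3-o(1)\le\sup_\omega\frac{r(\omega)}{r_0}\le7.8\qquad\text{and}\qquad\rho(\omega_E)>1.$$

*Proof:* Part (a) follows from (13) and Lemma 9. It implies $\liminf\,\sup_\omega r(\omega)/r_0\ge3$.

In (b), we have $\delta\le2/\deg_{\min}\to0$, while $\Delta\le1+\deg_{\max}/\deg_{\min}$ is bounded. By Theorem 3(b), $r$ is negative for $\omega>3/2+5\delta\Delta^2$. Since $r$ is continuous and $r(1)>0$, a maximizer eventually exists, and $\omega^*\le3/2+o(1)$. By (4),
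$$3-o(1)\le\frac{r(\omega^*)}{r_0}\le\frac{\omega^*}{2-\omega^*}\,(1+o(1)),$$
which forces both limits.

In (c), $P$ is symmetric and all $p_{ij}\le1/2$. With $p=1/2$, the condition of Theorem 3(a) becomes $\beta^2+7\beta-6>0$, that is,
$$\omega>\frac{\sqrt{73}-5}2=1.772\ldots\tag{16}$$
Up to this value $\omega/(2-\omega)<7.78$, so (4) gives the upper bound. Finally, (2) shows that $\omega_E\to2$, so $\omega_E$ eventually satisfies (16). ∎

### E. Comparison with Experiments

As reported in [3], the simulations of [2] on random geometric graphs place the best two-register parameter between 1.4 and 1.5. Consider $n$ uniform random points in the unit square, joined within distance $\varrho_n$, where $\varrho_n\to0$ and $n\varrho_n^2/\log n\to\infty$. With probability tending to one, the graph is connected and all degrees are of order $n\varrho_n^2$ [12]. Testing $L$ on the centered horizontal coordinates gives $\lambda=O(\varrho_n^2)$. Theorem 5(b) therefore applies, and its limit $3/2$ is consistent with the reported range. We have run no new simulations.

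Cycles show how far the two notions of optimality can differ. For uniform selection on a cycle, $\lambda=2-2\cos(2\pi/n)$, and (2) exceeds the bound (16) whenever $n\ge35$. On each of these cycles, the parameter that makes the expected error decay fastest makes the mean-square error grow exponentially from some initial state.

## IV. CONCLUSIONS AND FUTURE WORKS

We have analyzed two-register gossip on connected networks without assuming symmetry. For small gaps, its best rate in expectation is of order $\sqrt\lambda$. In mean square, the parameters in $[1,2)$ that are safe on every network are exactly those with $\omega\le3/2$. Under uniform selection on graphs with vanishing gap and growing, comparable degrees, the optimal parameter tends to $3/2$ and the acceleration ratio tends to 3.

We have not determined the exact optimal parameter of a fixed asymmetric network, in either sense. For regular graphs of bounded degree, Theorem 5(c) only places the best asymptotic ratio between 3 and 7.8. It would also be of interest to know whether the minimax principle of Lemma 5 extends to three or more registers.

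## REFERENCES

[1] S. Boyd, A. Ghosh, B. Prabhakar, and D. Shah. Randomized gossip algorithms. *IEEE Transactions on Information Theory*, 52(6):2508–2530, 2006.

[2] M. Cao, D. A. Spielman, and E. M. Yeh. Accelerated gossip algorithms for distributed computation. In *Proc. of the 44th Allerton Conference*, pages 952–959, 2006.

[3] J. Liu, B. D. O. Anderson, M. Cao, and A. S. Morse. Analysis of accelerated gossip algorithms. In *Proc. of the Joint 48th IEEE CDC and 28th Chinese Control Conference*, 2009.

[4] J. Liu, B. D. O. Anderson, M. Cao, and A. S. Morse. Analysis of accelerated gossip algorithms. *Automatica*, 49(4):873–883, 2013.

[5] N. Loizou and P. Richtárik. Accelerated gossip via stochastic heavy ball method. In *Proc. of the 56th Allerton Conference*, 2018. arXiv:1809.08657.

[6] N. Loizou, M. Rabbat, and P. Richtárik. Provably accelerated randomized gossip algorithms. arXiv:1810.13084, 2018.

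[7] M. Even, R. Berthier, F. Bach, N. Flammarion, P. Gaillard, H. Hendrikx, L. Massoulié, and A. Taylor. A continuized view on Nesterov acceleration for stochastic gradient descent and randomized gossip. arXiv:2106.07644, 2021.

[8] A. Berman and R. J. Plemmons. *Nonnegative Matrices in the Mathematical Sciences*. SIAM, 1994.

[9] M. Griesemer and H. Siedentop. A minimax principle for the eigenvalues in spectral gaps. *Journal of the London Mathematical Society*, 60(2):490–500, 1999.

[10] P. Caputo, T. M. Liggett, and T. Richthammer. Proof of Aldous' spectral gap conjecture. *Journal of the American Mathematical Society*, 23(3):831–851, 2010.

[11] J. Durbin. Design of multi-stage surveys for the estimation of sampling errors. *Applied Statistics*, 16(2):152–164, 1967.

[12] M. Penrose. *Random Geometric Graphs*. Oxford University Press, 2003.
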